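# Bootstrap Stability of Robust Principal Components at Elliptical Models, Without an Eigenvalue Gap

Claude

*Autonomous unpublished manuscript*

The stability of a principal component is often judged from the angles between the component and its bootstrap recalculations. Consistency theorems justify this only for separated eigenvalues, yet separation is exactly what is in doubt. We ask what a small bootstrap angle guarantees when nothing is known about the eigenvalues. We study multivariate MM estimators and the fast and robust bootstrap at elliptical distributions, in fixed dimension as $n\to\infty$. Our coverage bounds are uniform over all shape matrices, ties included, and no constant depends on the dimension. Let $\theta$ be the true angle and $\bar\theta$ the root mean square bootstrap angle. For single components and leading subspaces, the statement "$\cos^8\theta\ge1-8\tan^22\bar\theta$ if $\bar\theta<\pi/4$" has asymptotic confidence at least 95%. For small angles it reads $\theta\le2.83\,\bar\theta$. For a single component, the asymptotic probability that the usual $1-\alpha$ bootstrap cone misses while $\bar\theta\le\phi$ is at most $\alpha+C\phi^{1/3}$. The proofs rest on an exact comparison of Dyson Brownian motion with a planar Bessel process.

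KEY WORDS: Bootstrap; Confidence cone; Dyson Brownian motion; MM-estimators; Principal components; Tied eigenvalues.

## 1. INTRODUCTION

Salibián-Barrera, Van Aelst, and Willems (2006), henceforth SVW, developed principal components analysis (PCA) based on the MM estimator of shape of Tatsuoka and Tyler (2000). For inference they adapted the fast and robust bootstrap of Salibián-Barrera and Zamar (2002). They proposed to assess a component through the angles that it makes with its bootstrap versions, and proved consistency at a fixed simple eigenvalue. Under that assumption every component is stable in the limit. The diagnostic is needed when eigenvalues may be close, and there the theorem does not apply. Nevertheless, their Tables 6 and 7 show the bootstrap tracking even large mean angles, usually with slight overestimation. This suggests a question: *how often can the bootstrap call a component stable when it is far from the truth?*

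The bootstrap is known to be inconsistent at tied eigenvalues (Beran and Srivastava 1985; Eaton and Tyler 1991; Dümbgen 1993). The remedies alter the resampling scheme, for instance by first estimating the ties (Hall, Lee, Park, and Paul 2009). Koltchinskii and Lounici (2017), Naumov, Spokoiny, and Ulyanov (2019), and Jirak and Wahl (2022) gave nonasymptotic normal or bootstrap approximations for sample spectral projectors. These are informative only under separation conditions on the unknown population eigenvalues. For a single weak spike, Paindaveine, Remy, and Verdebout (2020) showed that the likelihood ratio test of Anderson (1963) for an eigenvector overrejects, whereas a Le Cam optimal test keeps its level. The theorem of Davis and Kahan (1970) can be applied with sample gaps, but it involves the norm of the noise, which grows like $\sqrt p$. Closest to our method, Mangoubi and Vishnoi (2022) bounded the expected rotation of eigenspaces under Gaussian noise by means of Dyson Brownian motion. They assumed population gaps at least of order $\sqrt p$ times the noise level.

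We make no assumption on the eigenvalues. At elliptical models, for fixed $p$ and $n\to\infty$, we obtain three results.

1. An explicit enlargement of the bootstrap angle gives a uniformly valid confidence cone for a component or a leading subspace.
2. For a single component, the unmodified bootstrap cone can undercover badly. However, the probability that it misses *and* the bootstrap reports a small angle exceeds the nominal level by little, whatever the dimension.
3. For a single component whose first-order error tends to a sufficiently small positive limit, the bootstrap overestimates the mean squared sine of the angle on average.

All three come from one observation. The sum of the inverse squared eigenvalue gaps, which is the first-order variance of an eigenspace, satisfies closed differential inequalities under Gaussian noise. These inequalities do not involve the dimension, and the $2\times2$ case is extremal.

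Section 2 fixes the setting. Section 3 gives nonasymptotic results for a Gaussian limit model, and Section 4 transfers them to MM estimators. Section 5 contains an example and Section 6 concludes. Proofs are collected in the Appendix.

## 2. MM ESTIMATORS AND BOOTSTRAP ANGLES

### 2.1 The Model

Let $x_i=\mu+Az_i\in\mathbb R^p$, where $p\ge2$, the $z_i$ are iid with a fixed distribution $F_0$, and $|\det A|=1$. The shape matrix is $\Gamma=AA^t$. Write $\hat\Gamma_n$ for the MM estimator of shape and $\hat\Gamma_n^*$ for its fast and robust bootstrap recalculation. Both are affine equivariant. For $\hat\Gamma_n^*$ this holds because the fixed-point map of SVW, and hence its linear correction, commutes with affine changes of coordinates.

A *GOE matrix* $Z$ is symmetric with independent entries on and above the diagonal, $N(0,2)$ on it and $N(0,1)$ above it. Besides equivariance, we use only the following condition.

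**(E)** For the sample $z_1,\dots,z_n$ and some $\sigma_1>0$, the matrix $\sqrt{n/\sigma_1}\,(\hat\Gamma_n-I)$ converges weakly to $Z-(\operatorname{tr}Z/p)I$. The conditional distribution of $\sqrt{n/\sigma_1}\,(\hat\Gamma_n^*-\hat\Gamma_n)$ converges weakly, in probability, to the same limit.

For unimodal spherical $F_0$, this is the content of Section 2.4 and Theorem 2 of SVW, under their regularity conditions. It also holds for the classical shape estimator with the ordinary bootstrap, if $F_0$ is a spherical distribution with a density and finite fourth moments.

### 2.2 Angles

Eigenvalues are listed in decreasing order. For an index set $J$, let the columns of $V_J(M)$ be orthonormal eigenvectors of the symmetric matrix $M$ with indices in $J$. Define $\angle(M,M')\in[0,\pi/2]$ by
$$\cos\angle(M,M')=|\det V_J(M)^tV_J(M')|.$$
For $J=\{j\}$ this is the angle between the $j$th eigenvectors. In general the cosine is the product of the cosines of the principal angles, so $\angle(M,M')$ bounds each of them. If $\Gamma$ has ties, any fixed choice of its eigenvectors is allowed, and suprema over $A$ include this choice.

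Put $\theta_n=\angle(\Gamma,\hat\Gamma_n)$ and $\theta_n^*=\angle(\hat\Gamma_n,\hat\Gamma_n^*)$. The *root mean square bootstrap angle* $\bar\theta_n\in[0,\pi/2]$ is defined by
$$\sin^2\bar\theta_n=E^*\sin^2\theta_n^*.$$
Let $q_n$ be the $1-\alpha$ quantile of the bootstrap distribution of $\theta_n^*$, where $0<\alpha<1$. The first-order approximation to $E\sin^2\theta_n$ is
$$s_n=\frac{\sigma_1}{n}\sum_{i\in J,\ l\notin J}\frac{\lambda_i\lambda_l}{(\lambda_i-\lambda_l)^2}\in(0,\infty],$$
where the $\lambda_i$ are the eigenvalues of $\Gamma$. Let $\hat s_n$ be the same expression for $\hat\Gamma_n$. Finally, put $b(\phi)=\tan^22\phi$ for $\phi<\pi/4$, and $b(\phi)=\infty$ otherwise.

## 3. THE GAUSSIAN LIMIT MODEL

Near a cluster of $m\ge2$ close eigenvalues, the estimate and its recalculation behave like
$$Y=\Theta+Z,\qquad Y^*=Y+Z^*.$$
Here $\Theta$ is a fixed symmetric $m\times m$ matrix, and $Z,Z^*$ are independent GOE matrices. Put
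$$\theta=\angle(\Theta,Y),\qquad\theta^*=\angle(Y,Y^*),\qquad\sin^2\bar\theta=E(\sin^2\theta^*\mid Y),$$
and let $\hat\alpha=P(\theta^*\ge\theta\mid Y)$. If the $1-\alpha$ bootstrap cone misses, then $\hat\alpha\le\alpha$. For a matrix $M$ with eigenvalues $\lambda_i$, define
$$S(M)=\sum_{i\in J,\ l\notin J}(\lambda_i-\lambda_l)^{-2},\qquad T(M)=\sum_{i\in J,\ l\notin J}(\lambda_i-\lambda_l)^{-4}.$$
We write $\chi^2_d(u)$ for a chi-squared variable with noncentrality $u$, and $C$ for universal constants.

**Theorem 1.** Let $\Theta$ be arbitrary, let $J$ be a nonempty proper subset of $\{1,\dots,m\}$, and let $\psi\ge0$ be nondecreasing and convex.

(a) With $u=1/(4S(\Theta))$,
$$E\,\psi\Big(\frac1{4S(Y)}\Big)\le E\,\psi(\chi_2^2(u)).$$
Equality holds when $m=2$.

(b) The variable $U=(1-\cos^8\theta)/(4S(Y))$ satisfies $E\psi(U)\le E\psi(\chi^2_2)$. In particular, $P(U\ge x)\le e^{1-x/2}$ for all $x>0$.

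(c) Almost surely, $4S(Y)\le b(\bar\theta)$.

By part (a), among all spectra with the same $S(\Theta)$, a single pair of eigenvalues is the best at producing apparent separation. Part (b) bounds the true angle by the observed gaps. Part (c) says that the bootstrap cannot overlook small observed gaps.

**Theorem 2.** Let $J=\{j\}$ and $s=S(\Theta)$.

(a) For every $\Theta$ and $\phi>0$,
$$P(\hat\alpha\le\alpha)\le\alpha+Cs^{1/6},\qquad P(\hat\alpha\le\alpha,\ \bar\theta\le\phi)\le\alpha+C\phi^{1/3}.$$

(b) If $s<\infty$, then
$$\big|E\sin^2\theta^*-E\sin^2\theta-s^2-7T(\Theta)\big|\le Cs^{5/2}.$$

(c) Along any sequence of matrices with simple spectra, with fixed $s\le1$ and $T(\Theta)\to0$,
$$\limsup P(\hat\alpha\le\alpha)\le Cs^3/(1-\alpha).$$

*Remark 1.* Part (c) applies when one eigenvalue is roughly equidistant from many others. For small $s$ the miss probability is then far below $\alpha$. Thus the bootstrap is not consistent uniformly in $m$ as $s\to0$, and part (a) cannot be deduced from a distributional approximation. It holds because the error of the bootstrap has a favorable sign.

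## 4. BOOTSTRAP FOR PCA BASED ON MM ESTIMATORS

### 4.1 A Confidence Cone for All Spectra

**Theorem 3.** Assume (E), fix $p$, and let $J=\{j\}$ or $J=\{1,\dots,k\}$ with $k<p$. For every $x>0$,
$$\limsup_{n\to\infty}\ \sup_A\ P\big(1-\cos^8\theta_n>x\,b(\bar\theta_n)\big)\le e^{1-x/2}.$$
The same bound holds with $b(\bar\theta_n)$ replaced by $4\hat s_n$.

Since $e^{-3}<.05$, the choice $x=8$ gives the 95% bounds
$$\cos^8\theta_n\ge1-8\,b(\bar\theta_n)\qquad\text{and}\qquad\cos^8\theta_n\ge1-32\,\hat s_n.\tag{1}$$
For $\bar\theta_n=.05$, $.10$, and $.15$ radians, the first bound gives cones of radius $.145$, $.313$, and $.584$. It is vacuous above $\bar\theta_n\approx.17$.

*Remark 2.* There is little room for improvement. For $p=2$ and fixed distinct eigenvalues, $(1-\cos^8\theta_n)/(4\hat s_n)$ converges to $\chi_1^2$. So the exponent $x/2$ is optimal, and the small-angle multiplier $\sqrt8=2.83$ cannot be reduced below $1.96$. For $p=2$ and $\Gamma=I$, the variable $1/(4\hat s_n)$ converges to $\chi^2_2$. A component that is pure noise thus has $\hat s_n<1/24$ in about 5% of samples, while (1) becomes informative at $\hat s_n<1/32$.

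### 4.2 The Unmodified Bootstrap

**Theorem 4.** Assume (E), fix $p$, and let $J=\{j\}$.

(a) For every $\phi>0$,
$$\limsup_{n\to\infty}\ \sup_A\ P(\theta_n>q_n,\ \bar\theta_n\le\phi)\le\alpha+C\phi^{1/3}.$$

(b) If $p=2$, $\Gamma=I$, and $\alpha\le1/2$, then
$$\liminf_{n\to\infty}P(\theta_n>q_n)\ge\alpha\{1+\log(1/(2\alpha))\}.$$

(c) If $A=A_n$ is such that $s_n\to s\in(0,\infty)$, then every limit point of $E\sin^2\theta_n^*-E\sin^2\theta_n$ lies in $[s^2-Cs^{5/2},\,8s^2+Cs^{5/2}]$.

For $\alpha=.05$ the bound in (b) is $.165$, so the restriction to small $\bar\theta_n$ in (a) is needed. Part (c) shows overestimation whenever $s$ is below a universal constant. This agrees in direction with the simulations of SVW, which concern the mean angle.

*Remark 3.* Isotropy of the limiting noise is essential. In Section 3, take $J=\{1\}$ and $\Theta=\operatorname{diag}(1,0,-m^{3/4},\dots,-m^{3/4})$. Replace $Z$ by $e_2w^t+we_2^t$, with $w$ standard normal in the last $m-2$ coordinates, and likewise for $Z^*$. On the span of $e_2$ and $w$, the matrix $Y$ has an eigenvalue of order $m^{1/4}$ whose eigenvector tends to $e_2$. The same is true of $Y^*$. Hence $\bar\theta\to0$ in probability, although $P(\theta=\pi/2)\to1$.

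## 5. EXAMPLE

For the $n=100$ forged Swiss bank notes, SVW reported the shape eigenvalues $10.25$, $1.94$, $1.05$, $.51$, $.39$, and $.24$. Their estimator has 95% efficiency and flagged 15 outliers, so for illustration we take $\sigma_1=1/(.95\times.85)$.

For the first component, $\hat s_n=.0066$, and (1) gives $\theta_n\le.24$. This requires no prior belief that the first eigenvalue is simple. For the second component, $\hat s_n=.047$ and the bound is vacuous, although the second eigenvalue is almost twice the third. By Remark 2, a bivariate component at an exact tie would look at least this stable in about 7% of large samples.

## 6. CONCLUSION

At elliptical models, a small bootstrap angle is evidence of accuracy that needs no prior assumption on the eigenvalues. Theorem 3 turns it into an explicit confidence statement, and Theorem 4 shows that the usual cone is close to valid on the event that the bootstrap reports stability.

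The constants are free of the dimension, but the results for MM estimators are limits for fixed $p$. Only the results of Section 3 hold at every finite size. We have not evaluated the constant $C$, and do not claim that the exponent $1/3$ is optimal.

## APPENDIX: PROOFS

### Preliminaries

Let $B_t$ be the symmetric matrix Brownian motion for which $B_1$ is GOE, and let $\mathcal F_t$ be its filtration. Put $Y_t=\Theta+B_t$, so that $(Y,Y^*)=(Y_1,Y_2)$.

The matrices with simple spectrum form a connected open set of full measure. On it, $\cos^2\angle(Y,\cdot)$ is real analytic and nonconstant. Hence the conditional law of $\theta^*$ has no atoms.

It suffices to prove Theorems 1 and 2 for $\Theta$ with simple spectrum. Indeed, approximate $\Theta$ by such matrices with the same eigenvectors. Then $\theta$, $S(Y)$, $\bar\theta$, and $\hat\alpha$ converge almost surely. The bounds pass to the limit by Fatou's lemma and their continuity in $\alpha$ and $\phi$.

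Write $\lambda_i,v_i$ for the eigenvalues and continuously chosen eigenvectors of $Y_t$, and $r_{il}=1/(\lambda_i-\lambda_l)$. We use the following standard facts (Dyson 1962; Anderson, Guionnet, and Zeitouni 2010, sec. 4.3; Allez and Bouchaud 2014; Bourgade and Yau 2017). The eigenvalues never collide, and
$$d\lambda_i=\sqrt2\,d\beta_i+\sum_{l\ne i}r_{il}\,dt,\qquad dv_i=\sum_{l\ne i}r_{il}v_l\,d\beta_{il}-\frac12\sum_{l\ne i}r_{il}^2\,v_i\,dt.\tag{A.1}$$
Here $\sqrt2\,d\beta_i=v_i^t\,dB\,v_i$ and $d\beta_{il}=d\beta_{li}=v_i^t\,dB\,v_l$ define independent standard Brownian motions. The eigenvalue path is a function of the $\beta_i$ alone.

Denote by $\mathcal D[\cdot]$ the drift of a process and by $\mathcal V[\cdot]$ its rate of quadratic variation, summed over entries for vectors and matrices. For distinct $i,l,h$,
$$(r_{il}-r_{ih})\,r_{lh}=r_{il}r_{ih}.\tag{A.2}$$
The gap $\lambda_i-\lambda_l$ has variance rate 4 and drift $2r_{il}-r_{il}^{-1}\sum_{h\ne i,l}r_{ih}r_{lh}$. By Itô's formula,
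$$\mathcal D[r_{il}]=2r_{il}^3+r_{il}\sum_{h\ne i,l}r_{ih}r_{lh},\qquad\mathcal D[r_{il}^2]=8r_{il}^4+2r_{il}^2\sum_{h\ne i,l}r_{ih}r_{lh}.\tag{A.3}$$

**Lemma A.1.** Let $S=S(Y_t)$, $T=T(Y_t)$, and $X=1/(4S)$. Then
$$8T\le\mathcal D[S]\le S^2+7T,\qquad\mathcal V[S]\le16ST,$$
and $\mathcal D[S]=S^2+7T$ if $J=\{j\}$. Moreover, for a process $\kappa$ with values in $[0,1]$,
$$\mathcal D[X]\le2\kappa,\qquad\mathcal V[X]=4\kappa X.$$

*Proof.* Call a pair of indices *crossing* if exactly one of them lies in $J$. Sum (A.3) over the crossing pairs. A triple that contains a crossing pair contains exactly two, say $\{i,l\}$ and $\{i,h\}$. By (A.2), this triple contributes
$$2r_{il}r_{ih}r_{lh}(r_{il}-r_{ih})=2r_{il}^2r_{ih}^2.$$
These contributions are nonnegative and their sum is at most $S^2-T$. Equality holds when all crossing pairs share an index. Next, by the Cauchy–Schwarz inequality,
$$\mathcal V[S]=8\sum_{i\in J}\Big(\sum_{l\notin J}r_{il}^3\Big)^2+8\sum_{l\notin J}\Big(\sum_{i\in J}r_{il}^3\Big)^2\le16ST.$$
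Put $\kappa=\mathcal V[S]/(16S^3)$, which is at most 1 because $T\le S^2$. Then $\mathcal V[X]=4\kappa X$. Since $\mathcal D[S]\ge\mathcal V[S]/(2S)$,
$$\mathcal D[X]=-\frac{\mathcal D[S]}{4S^2}+\frac{\mathcal V[S]}{4S^3}\le\frac{\mathcal V[S]}{8S^3}=2\kappa.\qquad\square$$

**Lemma A.2.** The process $c_t=\det V_J(Y_0)^tV_J(Y_t)$ satisfies
$$\mathcal D[c]=-\tfrac12Sc,\qquad\mathcal V[c]\le S(1-c^2).$$
Its martingale part involves only the $\beta_{il}$.

*Proof.* Let $\omega=\bigwedge_{i\in J}v_i$, and let $\omega_{il}$ be the same product with $v_i$ replaced by $v_l$. In Itô's formula for $\omega$, a pair $i,i'\in J$ has no martingale term. Its drift $-r_{ii'}^2\omega$ is canceled by the covariation of $v_i$ and $v_{i'}$. Hence
$$d\omega=\sum_{i\in J,\ l\notin J}r_{il}\,\omega_{il}\,d\beta_{il}-\tfrac12S\omega\,dt.$$
Now $c_t=\langle\omega(0),\omega(t)\rangle$, the vectors $\omega$ and $\omega_{il}$ are orthonormal, and each $r_{il}^2$ in the sum is at most $S$. $\square$

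The next lemma is a mean comparison in the manner of Hajek (1985).

**Lemma A.3.** Let $U_t\ge0$ be an Itô process with $U_0=u$, $\mathcal D[U]\le2$, and $\mathcal V[U]\le4U$. Then $E\psi(U_1)\le E\psi(\chi_2^2(u))$ for $\psi$ as in Theorem 1.

*Proof.* By approximation, take $\psi$ smooth with bounded derivatives. The function $h(u,\tau)=E\psi(\tau\chi^2_2(u/\tau))$ solves $h_\tau=2uh_{uu}+2h_u$. The Poisson mixture form of the noncentral chi-squared law gives
$$h_u=E\psi'(\tau\chi_4^2(u/\tau))\ge0,\qquad h_{uu}=E\psi''(\tau\chi^2_6(u/\tau))\ge0.$$
So $h(U_t,1-t)$ is a nonnegative local supermartingale, and hence a supermartingale. $\square$

### Proof of Theorem 1

(a) Apply Lemmas A.1 and A.3 to $X$. When $m=2$, $X$ is the squared length of the planar Brownian motion $((Y_{11}-Y_{22})/2,\,Y_{12})$, which gives equality.

(b) Let $U_t=X_t(1-c_t^8)$, so that $U_0=0$. The processes $X$ and $c$ have zero covariation, and $\mathcal D[c^8]\ge-4Sc^8$. Because $4SX=1$,
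$$\mathcal D[U]\le2(1-c^8)+c^8\le2.$$
Using $4c^6(1-c^2)\le1-c^8$, we also get
$$\mathcal V[U]\le4X(1-c^8)^2+16Xc^{14}(1-c^2)\le4X(1-c^8)=4U.$$
Lemma A.3 gives the first claim. For $x\ge2$ it follows that
$$P(U\ge x)\le\tfrac12E(\chi^2_2-x+2)_+=e^{1-x/2}.$$
For $x<2$ the bound is trivial.

(c) By Lemma A.2, $\mathcal D[2c^2-1]\le-2S(2c^2-1)$. Conditioning on the eigenvalue path, which is independent of the $\beta_{il}$, we obtain
$$E\cos2\theta\le E\exp\Big(-2\int_0^1S\,dt\Big).$$
Put $g(x,\tau)=\sqrt y$, where $y=x/(x+\tau)$. Then $g_x\ge0$, and
$$-xg_\tau=\tfrac12yg,\qquad x(2xg_{xx}+2g_x)=\tfrac12(1-y)(1-3y)g.$$
By Lemma A.1, the drift of $g(X_t,1-t)$ is at most
$$\frac g{2X}\{y+\kappa(1-y)(1-3y)\}\le\frac g{2X}=2Sg.$$
Thus $g(X_t,1-t)\exp(-2\int_0^tS)$ is a bounded supermartingale. Since $g(X_1,0)=1$,
$$E\cos2\theta\le g(X_0,1)=(1+4S(\Theta))^{-1/2}.$$
Applying this conditionally, with $Y$ in place of $\Theta$, gives $\cos2\bar\theta\le(1+4S(Y))^{-1/2}$. This is (c). $\square$

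### Proof of Theorem 2

Write $v=v_j$, $r_l=r_{jl}$, $\Pi_l=v_lv_l^t$, and $\Pi=\Pi_j$. Put $R=\sum_{l\ne j}r_l\Pi_l$ and $K=R^2$. Then $S=\operatorname{tr}K$ and $T=\|K\|^2$, in the Frobenius norm. The process $W$ with $dW=\sum_{l\ne j}v_l\,d\beta_{jl}+v\,d\beta_j$ is a standard Brownian motion in $\mathbb R^m$.

**Lemma A.4.** We have
$$dR=R\,dB\,R-(v^tdB\,v)K-K\,dB\,\Pi-\Pi\,dB\,K+\{R^3+(\operatorname{tr}R^3)\Pi\}\,dt,$$
$$\mathcal D[K]=SK+6K^2+T\Pi,\qquad\mathcal V[K]\le22ST.$$

*Proof.* For $F=\sum_lf_l(\lambda)\Pi_l$, equation (A.1) gives
$$dF=\sum_l\Pi_l\Big\{df_l+\sum_{h\ne l}(f_h-f_l)r_{lh}^2\,dt\Big\}+\sum_{l<h}(f_l-f_h)r_{lh}(v_lv_h^t+v_hv_l^t)\,d\beta_{lh}.$$
Take $f_j=0$, and use (A.3) together with $(r_l-r_h)r_{lh}=r_lr_h$.

For $f_l=r_l$, the two drift terms indexed by $h\ne j,l$ cancel. This leaves $r_l^3$ as the coefficient of $\Pi_l$ and $\operatorname{tr}R^3$ as that of $\Pi$. The martingale part is read off entry by entry.

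For $f_l=r_l^2$, the two drift terms add up to $r_l^2r_h^2$. The coefficient of $\Pi_l$ is therefore $7r_l^4+r_l^2(S-r_l^2)$, and that of $\Pi$ is $T$. Finally, with all indices different from $j$,
$$\mathcal V[K]=18\sum_lr_l^6+\sum_{l\ne h}(r_l+r_h)^2r_l^2r_h^2\le22ST.\qquad\square$$

The statements that involve $s$ are trivial for $s>1$, after enlarging $C$. In Steps 1–4 we assume $s\le1$, and we put $\nu=\|K_0\|\le s$.

*Step 1: Localization.* Let $\tau$ be the first time at which $|S_t-s|\ge s/2$ or $\|K_t-K_0\|\ge\nu$, and let $\iota_t=1\{t<\tau\}$. Before $\tau$, Lemmas A.1 and A.4 give
$$s^2/4\le\mathcal D[S]\le Cs^2,\qquad\|\mathcal D[K]\|\le Cs\nu,\qquad\mathcal V[S]+\mathcal V[K]\le Cs\nu^2.$$
The Burkholder–Davis–Gundy inequality for vector martingales has dimension-free constants. Hence
$$E\sup_{t\le2\wedge\tau}|S_t-s|^6\le Cs^9,\qquad E\sup_{t\le2\wedge\tau}\|K_t-K_0\|^6\le Cs^3\nu^6.\tag{A.4}$$
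In particular, $P(\tau\le2)\le Cs^3$. Let $N$ be the supremum over $[0,2\wedge\tau]$ of the absolute value of the martingale part of $S$. Then $EN^2\le Cs\nu^2$.

*Step 2: Linearization.* For $a\in\{0,1\}$ and $t\in[a,a+1]$, put $c_t=v(a)^tv(t)$ and $y_t=R_tv(a)$. Thus $c_a=1$ and $y_a=0$. By (A.1) and Lemma A.4,
$$dc=y^tdW-\tfrac12Sc\,dt,\qquad dy=-cK\,dW+dM+\{Ky+c(\operatorname{tr}R^3)v\}\,dt,\tag{A.5}$$
where
$$dM=R\,dB\,y-(v^tdB\,v)Ry-v\,(v^tdB\,Ry).$$
We have $\mathcal V[M]\le CS|y|^2$ and $(\operatorname{tr}R^3)^2\le ST$. Gronwall's inequality, applied to the stopped process, yields $E\iota_t|y_t|^2\le C\nu^2$. It follows that $E\iota_t(1-c_t)^2\le Cs^2$. With (A.4) this gives $E\iota_t\|c_tK_t-K_0\|^2\le Cs\nu^2$. Substituting these bounds in (A.5), we obtain
$$E\,\iota_t\,|y_t+K_0(W_t-W_a)|^2\le Cs\nu^2.\tag{A.6}$$

*Step 3: Comparison of the two angles.* Define
$$I_a=\int_a^{a+1}S\,dt,\qquad Q_a=(W_{a+1}-W_a)^tK_0(W_{a+1}-W_a)-s,$$
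$$L_a=\int_a^{a+1}\iota_t\exp\Big(\frac12\int_a^tS\Big)y_t^t\,dW,\qquad\zeta_a=L_a+\int_a^{a+1}\iota_t(W_t-W_a)^tK_0\,dW.$$
Then $EL_a^2\le C\nu^2$, and $E\zeta_a^2\le Cs\nu^2$ by (A.6). On $\{\tau>2\}$, solving the first equation in (A.5) gives
$$c_{a+1}=e^{-I_a/2}(1+L_a),\qquad L_a=-Q_a/2+\zeta_a.$$
On the same event, the lower bound on $\mathcal D[S]$ gives
$$I_1-I_0=\int_0^1(S_{t+1}-S_t)\,dt\ge s^2/4-2N.$$
Put $\ell(\theta)=-2\log\cos\theta$ and $\Delta=2N+2\sum_a(|\zeta_a|+L_a^2)$. We have $|\log(1+L)-L|\le L^2$ for $|L|\le1/2$. So, outside an event of probability at most $C(s^3+\nu^2)$,
$$\ell(\theta^*)-\ell(\theta)\ge Q_1-Q_0+s^2/4-\Delta.\tag{A.7}$$

To prove (c), let $\nu\to0$ with $s$ fixed. Then $Q_0$, $Q_1$, and $\Delta$ tend to 0 in probability, so $\limsup P(\theta^*\le\theta)\le Cs^3$. The claim follows because $(1-\alpha)P(\hat\alpha\le\alpha)\le P(\theta^*<\theta)$.

To prove the first bound in (a), put $\delta=s^{1/6}$. Let $\mathcal B$ be the union of the exceptional event in (A.7) and $\{\Delta>\delta^2\nu\}$. By Markov's inequality,
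$$P(\mathcal B)\le C(s^3+\nu^2+s/\delta^4+\nu/\delta^2)\le C\delta^2.$$
The variable $Q_1$ is independent of $\mathcal F_1$ and has the same continuous law as $Q_0$. Put $G(x)=P(Q_1\ge x)$. Then (A.7) gives
$$\hat\alpha\ge G(Q_0+\delta^2\nu)-P(\mathcal B\mid\mathcal F_1).$$
Carbery and Wright (2001) proved that $P(|f|\le\epsilon(Ef^2)^{1/2})\le C\sqrt\epsilon$ for every nonzero quadratic polynomial $f$ in a Gaussian vector. Since $\operatorname{var}Q_1=2\nu^2$, this gives $G(x+\delta^2\nu)\ge G(x)-C\delta$ for all $x$. As $G(Q_0)$ is uniform,
$$P(\hat\alpha\le\alpha)\le\alpha+(C+1)\delta+P(\mathcal B)/\delta\le\alpha+Cs^{1/6}.$$

*Step 4: Proof of (b).* By (A.5), $\mathcal D[1-c^2]=S-S(1-c^2)-|y|^2$. Since $P(\tau\le2)\le Cs^3$, for $t\in[a,a+1]$ we have
$$E(1-c_t^2)=\int_a^tE\,\iota_u\{S_u-S_u(1-c_u^2)-|y_u|^2\}\,du+O(s^3).\tag{A.8}$$
Here and below the implied constants are universal. By Steps 1 and 2, this first shows that $E\iota_t(1-c_t^2)=(t-a)s+O(s^{3/2})$. Lemma A.1, (A.4), (A.6), and the Cauchy–Schwarz inequality then give, up to errors $O(s^{5/2})$,
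$$E\iota_tS_t=s+t(s^2+7\nu^2),\qquad E\iota_tS_t(1-c_t^2)=(t-a)s^2,\qquad E\iota_t|y_t|^2=(t-a)\nu^2.$$
Insert these in (A.8) with $t=a+1$, and subtract the case $a=0$ from the case $a=1$. The difference is $s^2+7\nu^2+O(s^{5/2})$.

*Step 5: The second bound in (a).* Now $s$ is arbitrary. We may assume $\phi\le\pi/8$, so that $b=b(\phi)\le C\phi^2$. If $s\le b$, the first bound applies.

If $s>b$, then $X_0<1/(4b)$. By Theorem 1(c), $\bar\theta\le\phi$ implies $X_1\ge1/b$. The variable $\chi^2_2(X_0)$ is stochastically smaller than $2X_0+2\chi_2^2$. So Theorem 1(a) gives
$$P(X_1\ge1/b)\le2b\,E\big(X_1-1/(2b)\big)_+\le2b\,E(2\chi_2^2)=8b.\qquad\square$$

### Proof of Theorems 3 and 4

Take any sequence $A_n$. It suffices to prove the claims along a further subsequence of any given subsequence. Write $A_n=V_n\Lambda_n^{1/2}O_n$, where $V_n$ is the chosen eigenbasis of $\Gamma$, $\Lambda_n=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, and $O_n$ is orthogonal. Put $\eta=\sqrt{\sigma_1/n}$. By equivariance, in the basis $V_n$,
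$$\hat\Gamma_n=\Lambda_n^{1/2}(I+\eta H_n)\Lambda_n^{1/2},\qquad\hat\Gamma_n^*=\Lambda_n^{1/2}(I+\eta H_n+\eta H_n^*)\Lambda_n^{1/2}.$$
By (E), compactness of the orthogonal group, and orthogonal invariance of the GOE, $H_n$ converges weakly to a traceless GOE matrix $H$. The conditional law of $H_n^*$ converges in probability to the law of $H$. By Skorokhod's representation we may take both convergences to be almost sure.

Pass to a subsequence along which each $\eta^{-1}\log(\lambda_i/\lambda_{i+1})$ converges in $[0,\infty]$. Cut $\{1,\dots,p\}$ into *clusters* at the infinite limits. For a cluster $\mathcal C$ with first index $i_0$, let $\Theta_{\mathcal C}$ be diagonal with entries $\lim\eta^{-1}\log(\lambda_i/\lambda_{i_0})$, $i\in\mathcal C$.

Let $(\hat\lambda_i,u_i)$ be the eigenpairs of $\hat\Gamma_n$, and put $w_i=\hat\lambda_i^{-1/2}\Lambda_n^{1/2}u_i$. The minimax characterization of eigenvalues gives $\hat\lambda_i/\lambda_i=1+O(\eta)$. The vector $w_i$ is bounded, because $w_i^t(I+\eta H_n)w_i=1$. The eigenvalue equation reads
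$$(\hat\lambda_i-\lambda_l)\,u_{il}=\eta\,(\hat\lambda_i\lambda_l)^{1/2}(H_nw_i)_l.\tag{A.9}$$
If $i$ and $l$ lie in different clusters, (A.9) shows that $u_{il}\to0$ and $w_{il}\to0$. Hence $w_i-u_i\to0$. By (A.9) again, every limit point of $(\eta^{-1}\log(\hat\lambda_i/\lambda_{i_0}),u_i)_{i\in\mathcal C}$ is an ordered orthonormal eigensystem of $\Theta_{\mathcal C}+H_{\mathcal C\mathcal C}$. The same argument applies to $\hat\Gamma_n^*$.

Put $\hat\alpha_n=P^*(\theta_n^*\ge\theta_n)$. Then $\theta_n>q_n$ implies $\hat\alpha_n\le\alpha$, and $\hat\alpha_n<\alpha$ implies $\theta_n>q_n$. For the sets $J$ considered, at most one cluster meets both $J$ and its complement.

*Case 1: One cluster $\mathcal C$ does.* Consider the Gaussian model with $\Theta=\Theta_{\mathcal C}$ and index set $J\cap\mathcal C$. The block $H_{\mathcal C\mathcal C}$ differs from a GOE matrix by a multiple of the identity, which affects neither gaps nor eigenvectors. The limit matrices have simple spectra almost surely, and $\theta^*$ has no conditional atoms. Therefore $s_n\to S(\Theta)>0$ and, almost surely,
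$$(\theta_n,\hat s_n,\bar\theta_n,\hat\alpha_n)\to(\theta,S(Y),\bar\theta,\hat\alpha).$$
By Fatou's lemma, Theorem 3 follows from Theorem 1(b) and (c), and Theorem 4(a) follows from Theorem 2(a). Theorem 4(c) follows from Theorem 2(b), bounded convergence, and $0\le T\le S^2$.

*Case 2: $J$ is a union of clusters.* For $i\in J$ and $l\notin J$, put
$$a_{il}=\frac{\eta\,(\lambda_i\lambda_l)^{1/2}}{\lambda_i-\lambda_l}=\frac{\eta}{2\sinh\{\frac12\log(\lambda_i/\lambda_l)\}}.$$
Then $s_n=\sum a_{il}^2\to0$, so this case does not arise in Theorem 4(c). Changing $\lambda_i$ or $\lambda_l$ by a factor $1+O(\eta)$ changes $a_{il}$ by a factor $1+o(1)$. Hence $\hat s_n/s_n\to1$, and $a_{il}$ depends asymptotically only on the clusters of $i$ and $l$.

By (A.9), $u_{il}=a_{il}(Hu_i)_l+o(\sqrt{s_n})$. The $u_i$ of each cluster are asymptotically an orthonormal basis of its coordinate space. So the projection on the span of the $u_i$, $i\in J$, equals
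$$\sum_{i\in J}e_ie_i^t+\sum_{i\in J,\ l\notin J}a_{il}H_{il}(e_ie_l^t+e_le_i^t)+o(\sqrt{s_n}).$$
The same expansion holds for $\hat\Gamma_n^*$, with $H+H^*$ in place of $H$. For small angles, $\sin^2\angle$ is asymptotic to half the squared Frobenius distance between the projections. Passing to a subsequence on which $a_{il}^2/s_n\to\gamma_{il}$, we obtain
$$\sin^2\theta_n/s_n\to\Xi=\sum\gamma_{il}H_{il}^2,\qquad\sum\gamma_{il}=1.$$
The conditional law of $\sin^2\theta_n^*/s_n$ converges to the continuous law of $\Xi$. Thus $\hat\alpha_n$ is asymptotically uniform, which proves Theorem 4(a).

By Fatou's lemma, $\liminf b(\bar\theta_n)/(4s_n)\ge E\Xi=1$. So the upper limits of $(1-\cos^8\theta_n)/b(\bar\theta_n)$ and $(1-\cos^8\theta_n)/(4\hat s_n)$ are at most $\Xi$. By Jensen's inequality, $E\psi(\Xi)\le E\psi(\chi_1^2)\le E\psi(\chi^2_2)$. Theorem 3 follows as in the proof of Theorem 1(b).

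*Proof of Theorem 4(b).* This is Case 1 with $m=2$ and $\Theta=0$. The vector $((Y_{11}-Y_{22})/2,\,Y_{12})$ is standard normal, with length $\varrho$ and absolute argument $2\theta$. So $U_1=1-2\theta/\pi$ and $U_2=e^{-\varrho^2/2}$ are independent and uniform on $(0,1)$.

Given $Y$, the variable $2\theta^*$ is the absolute argument of a $N((\varrho,0),I)$ vector. Its density on $[\pi/2,\pi]$ is at most $U_2/\pi$. Hence $\hat\alpha\le U_1U_2$ whenever $U_1\le1/2$, and
$$\liminf P(\theta_n>q_n)\ge P(U_1\le\tfrac12,\ U_1U_2<\alpha)=\alpha+\alpha\log\frac1{2\alpha}.\qquad\square$$
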